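# Identifiability of Causal Graphs under Smooth Conditionally Parametric Causal Models with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability of the causal direction is usually proved for one model class at a time. We treat at once all models $Y=T(\theta(X),\varphi(\varepsilon))$ for continuous variables in which $T$ is a known real-analytic function and $Y$ increases with the noise. The vector-valued functions $\theta,\varphi$ and the density of the cause are smooth and otherwise unknown. This covers location-scale models, low-rank quantile models, and conditionally parametric causal models with any analytic family and an unknown noise law.

For every $T$, we prove that each non-identifiable density agrees on an open set with a member of one of countably many analytic families, whose number of parameters we bound explicitly. For positive analytic densities on a fixed rectangle, the family and its parameters determine the distribution. We then show that almost every perturbation of $T$ by a sufficiently wide tanh network leaves no exception at all: every causally minimal model with full support has an identifiable graph. For such models on the unit cube, under uniform regularity bounds, all interventional distributions can be estimated from observational data at a uniform polynomial rate. No lower bound on the strength of the edges is needed.

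## 1. Introduction

Predicting the effect of an intervention requires a causal graph, and often only observational data are available for finding it. A structural causal model with a directed acyclic graph (DAG) $\mathcal G$ consists of equations
$$X_j=f_j(\mathbf X_{pa_j},\varepsilon_j),\qquad j=1,\dots,d,$$
with independent noise variables. The distribution of $\mathbf X$ does not in general determine $\mathcal G$ unless these equations are restricted.

Two kinds of restriction are common. Additive noise models leave the noise law free but let the parents only shift the effect. The conditionally parametric causal models (CPCM) of Bodik and Chavez-Demoulin (2025) let the parents act on every parameter of a distribution $F$ but fix the noise: $X_j=F^{-1}(\varepsilon_j;\theta(\mathbf X_{pa_j}))$ with $\varepsilon_j$ uniform.

For exponential families $F$, those authors proved that the non-identifiable bivariate distributions form a finite-dimensional set. Their argument needs a log-density that is linear in the parameter. It does not cover the following examples.

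**Example 1.** Let $Y=\sigma(X)\,(E^{\xi(X)}-1)/\xi(X)$, with $E>1$ independent of $X$. If $E$ is standard Pareto, then $Y\mid X$ is generalized Pareto. This family is not exponential, and in practice the law of $E$ is unknown as well.

**Example 2.** Let $Y=\sum_{i=1}^k\theta_i(X)\varphi_i(\varepsilon)$, with all $2k$ functions unknown. No family of distributions is specified here. We only assume that the conditional quantile functions span a space of dimension at most $k$.

We ask whether identifiability depends on the special algebra of the known classes, or only on the fact that cause and noise interact through finitely many numbers. We therefore consider
$$Y=T\big(\theta(X),\varphi(\varepsilon)\big),\qquad \theta(X)\in\mathbb R^q,\quad\varphi(\varepsilon)\in\mathbb R^s. \tag{1}$$
Here $T$ is known and analytic, $\theta$ and $\varphi$ are unknown and smooth, $X$ has a smooth density, and $Y$ increases with $\varepsilon$. There are three main results.

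1. **For every $T$, the exceptions are finite-dimensional** (Theorem 4). The bound holds with the links, the noise laws and the law of the cause all varying. It is local for smooth densities, and global for positive analytic densities on a fixed rectangle.
2. **For almost every $T$, there are no exceptions** (Theorem 6). Here "almost every" refers to the weights of a wide tanh network added to any given $T$. The conclusion extends to causally minimal DAG models with full support (Theorem 8).
3. **Causal effects can then be estimated uniformly** (Theorem 9). On the unit cube and under uniform regularity bounds, every interventional distribution is a Hölder continuous function of the observational one.

### 1.1 Setup and notation

*Smooth* means $C^\infty$ and *analytic* means real-analytic. A *box* is a product of open intervals. Subscripts such as $Q_\tau$ denote partial derivatives. The *$N$-jet* $j^Nf$ of a function at a point is the list of its derivatives of order at most $N$ there. A tilde marks an object of the backward model.

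A *$D$-parameter family* is an analytic function $\Lambda$ on $B\times W$, where $B$ is a box and $W\subseteq\mathbb R^D$ is open. A density $p$ *meets* $\Lambda$ if, for some $w\in W$,
$$\log p=\Lambda(\,\cdot\,;w)+\text{const}\quad\text{on }B .$$

### 1.2 Related work

Shimizu et al. (2006) proved identifiability of linear non-Gaussian models. For additive noise, Hoyer et al. (2009) fixed the link and the noise law and confined the exceptional cause densities to three dimensions. Zhang and Hyvärinen (2009) listed the exceptions for additive and post-nonlinear models. Peters et al. (2014) passed from pairs to graphs.

Distributions with both conditionals in exponential families were described by Arnold and Strauss (1991). Bodik and Chavez-Demoulin (2025) developed the corresponding causal theory, with the dimension bound $(q+1)(\tilde q+1)-1$. Unlike ours, their result needs no smoothness and allows discrete variables.

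Less has been published on non-additive models with unknown noise. Immer et al. (2023) and Strobl and Lasko (2023) derived a differential equation that non-identifiable location-scale models must satisfy. Galanti et al. (2020) did the same for neural models. Xi et al. (2025) gave differential criteria in terms of causal velocities and suggested that a general analysis would need new techniques. Chen et al. (2026) extended the count of Hoyer et al. to velocities in a known finite span, again for a fixed mechanism. None of these results bounds the set of all non-identifiable distributions.

Results without exceptions are usually obtained by restricting the noise or the links, for instance to equal error variances (Peters and Bühlmann, 2014). Theorem 6 imposes only smoothness on them.

Several of our tools are classical. Counting leading Taylor terms along transversal foliations is the idea behind Bol's bound on the rank of a web (see Pereira and Pirio, 2015). Theorem 6 uses Thom's transversality method (see Golubitsky and Guillemin, 1973) and a dimension count like that of Sontag (2002). Theorem 9 uses the Łojasiewicz inequality.

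**Outline.** Section 2 defines the bivariate model and Section 3 gives the identifiability results. Section 4 treats graphs and Section 5 treats estimation. The longer proofs are in the Appendix.

## 2. Bivariate Conditionally Parametric Causal Models with Unknown Noise

### 2.1 Definition

A *template* of order $(q,s)$, with $q,s\ge1$, is an analytic function $T(a,b)$ on an open subset of $\mathbb R^q\times\mathbb R^s$.

**Definition 1.** A pair $(X,Y)$ follows $CPCM^*(T)$ with graph $X\to Y$ if $X$ has a smooth positive density on an open interval $\mathcal X$ and
$$Y=Q(X,\varepsilon),\qquad Q(x,\tau)=T\big(\theta(x),\varphi(\tau)\big).$$
Here $\varepsilon\sim U(0,1)$ is independent of $X$, the maps $\theta:\mathcal X\to\mathbb R^q$ and $\varphi:(0,1)\to\mathbb R^s$ are smooth, and $Q_\tau>0$.

We call $T$ *scalar* if $s=1$ and $T_b>0$. In that case $\varphi(\varepsilon)$ is an arbitrary noise variable with a smooth positive density on an interval.

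The table lists some templates. Its last column is the bound of Theorem 4 when the same template is used in both directions.

| Model | $T(a,b)$ | $(q,s)$ | $D$ |
|---|---|---|---|
| Additive noise | $a+b$ | $(1,1)$ | $10$ |
| Location-scale | $a_1+a_2b$ | $(2,1)$ | $19$ |
| CPCM with unknown noise | $F^{-1}(b;a)$ | $(q,1)$ | $q^2+6q+3$ |
| Quantile rank $k$ | $\sum_i a_ib_i$ | $(k,k)$ | $6k^2+8k-4$ |

The third row includes the Gaussian, Gamma, Beta, Student, generalized Pareto and generalized extreme value families. Any neural network with analytic activations is also a template.

### 2.2 Quantile curves in the two directions

Put $u(x,y)=P(Y\le y\mid X=x)$. The joint density is $p=p_Xu_y$ on the connected open set
$$\Omega=\{(x,Q(x,\tau))\}=\{0<u<1\},$$
and it is zero elsewhere.

Suppose that the pair also follows a model with graph $Y\to X$, and put $\tilde u(x,y)=P(X\le x\mid Y=y)$. The two systems of conditional quantile curves have slopes
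$$\mu=-u_x/u_y,\qquad \tilde\mu=-\tilde u_y/\tilde u_x.$$
Let $\rho=\mu\tilde\mu$. For a Gaussian pair, $\rho$ is the squared correlation. In general, $\rho\notin\{0,1\}$ says that the level curves of $x,y,u,\tilde u$ have four different directions.

**Lemma 2.** *Let $(X,Y)$ follow models as in Definition 1 in both directions. Then the two models have the same set $\Omega$. If $X$ and $Y$ are dependent, the open set $\Omega^\circ=\{\rho\notin\{0,1\}\}\subseteq\Omega$ is not empty.*

## 3. Identifiability results

**Definition 3.** A distribution of $(X,Y)$ is *non-identifiable for $(T,\tilde T)$* if $X$ and $Y$ are dependent and it is generated both by $CPCM^*(T)$ with graph $X\to Y$ and by $CPCM^*(\tilde T)$ with graph $Y\to X$.

### 3.1 Identifiability for every template

**Theorem 4.** *Let $T$ and $\tilde T$ be templates of orders $(q,s)$ and $(\tilde q,\tilde s)$, and put*
$$D=(q+s+1)(\tilde q+\tilde s+1)+s(q+2)+\tilde s(\tilde q+2)-5. \tag{2}$$
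*There is a countable collection $\mathscr F$ of $D$-parameter families, depending only on $T$ and $\tilde T$, with the following properties.*

1. *The density of every non-identifiable distribution meets a family in $\mathscr F$. The boxes on which this happens cover a dense subset of $\Omega^\circ$.*
2. *Among the densities that are positive and analytic on a given box $\mathcal X\times\mathcal Y$ and zero elsewhere, a non-identifiable one is determined by a family that it meets and the corresponding parameter $w\in\mathbb R^D$.*

**Idea of the proof.** Perturb the forward model. Apart from a bounded number of directions, the leading Taylor term of the change in $\log p$ is annihilated by $\partial_y^{q+1}(\partial_x+\mu\partial_y)^s$. The backward model gives $\partial_x^{\tilde q+1}(\partial_y+\tilde\mu\partial_x)^{\tilde s}$ instead. On $\Omega^\circ$ these operators have no common factor, so Bézout's theorem bounds the number of perturbations that the two models share. A stratification of the space of jets then turns this linear bound into a closed system of ordinary differential equations for $\log p$. See Appendix A.3. ∎

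For scalar noise, $D=q\tilde q+3q+3\tilde q+3$. Dropping both the exponential family and the knowledge of the noise therefore adds at most $2q+2\tilde q+3$ to the bound of Bodik and Chavez-Demoulin.

The leading term $q\tilde q$ cannot be improved. On the unit square, the densities proportional to $\exp\big(\sum_{i\le\tilde q,\,j\le q}c_{ij}x^iy^j\big)$ have conditionals in exponential families with $q$ and $\tilde q$ parameters. They have $(q+1)(\tilde q+1)-1$ free coefficients, and a family with fewer parameters is met only for a null set of them.

Two of the restrictions are necessary.

* **The support must be fixed in part 2.** The uniform distribution on any bounded, smooth, strictly convex domain is a location-scale model in both directions.
* **Both variables must be continuous.** Let $p(x,k)\propto\binom nk e^{kx-x^2/2+f(x)}$, where $f$ is any analytic function of period one. Then $Y\mid X$ is binomial and $X-Y$ is independent of $Y$.

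The theorem also covers post-nonlinear models. Suppose that $Y=g(T(\theta(X),\varphi(\varepsilon)))$, and likewise backwards with $\tilde g$, for unknown increasing diffeomorphisms $g,\tilde g$. Then Theorem 4 applies to the pair $(\tilde g^{-1}(X),g^{-1}(Y))$.

In linear models, non-Gaussian noise guarantees identifiability. Every scalar template has a condition of this kind.

**Consequence 5.** *Let $T$ be scalar and let $\tilde T$ be any template. There is a countable collection of $(D+q+1)$-parameter families on intervals with the following property. If the density $h$ of the noise $\varphi(\varepsilon)$ meets none of them, then no smooth link and no smooth cause density give a non-identifiable distribution.*

We call such an $h$ *non-exceptional for $(T,\tilde T)$*. A smooth, nowhere analytic $h$ is non-exceptional for all templates at once. Another example is $h\propto e^G$, where $G$ is a Gaussian process with smooth paths, non-degenerate finite-dimensional laws and integrable $e^G$. For given templates, this $h$ is non-exceptional almost surely.

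### 3.2 Identifiability without exceptions

The additive template has exceptions, such as the linear Gaussian models. An arbitrarily small change of the template removes all of them and creates no new ones.

Let $T_0$ and $\omega$ be analytic on a common open subset of $\mathbb R^{q+s}$. Writing $z=(a,b)$, put
$$T(z)=T_0(z)+\omega(z)\sum_{k=1}^m c_k\tanh\big(\langle v_k,z\rangle+\beta_k\big). \tag{3}$$
Define
$$\nu=4(q+s)+1,\qquad m_0=2(q+s)+2\binom{\nu+3+q+s}{q+s}.$$

**Theorem 6.** *Let $\omega$ have no zeros and let $m>m_0$. For Lebesgue-almost all weights $(c_k,v_k,\beta_k)_{k\le m}$, no distribution is non-identifiable for $(T,T)$.*

**Idea of the proof.** In a non-identifiable model, the two directions give the same $\nu$-jet of $\partial_x\partial_y\log p$. This amounts to about $\nu^2/2$ equations. Each unknown function has only one argument, so together they supply only $O(\nu)$ unknowns. Varying the template makes the equations independent. See Appendix A.5. ∎

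The weights are drawn once, and the conclusion then holds for all links, noise laws and cause densities, including those chosen with knowledge of the weights. For example, consider
$$Y=\theta(X)+E+\sum_{k=1}^{187}c_k\tanh\big(v_{k1}\theta(X)+v_{k2}E+\beta_k\big),\qquad\sum_k|c_k|\,\|v_k\|<1.$$
For almost all such weights, the direction is identifiable for every smooth non-constant $\theta$ and all smooth positive densities of the independent variables $X$ and $E$.

## 4. Multivariate case $d\ge2$

**Definition 7.** Let $\mathscr T$ be a countable set of templates and let $\mathcal X_1,\dots,\mathcal X_d$ be open intervals. In a $CPCM^*(\mathscr T)$ with DAG $\mathcal G$, each source $X_j$ has a smooth positive density on $\mathcal X_j$, and every other node satisfies
$$X_j=Q_j(\mathbf X_{pa_j},\varepsilon_j)=T_j\big(\theta_j(\mathbf X_{pa_j}),\varphi_j(\varepsilon_j)\big),\qquad T_j\in\mathscr T .$$
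The sources and the uniform variables $\varepsilon_j$ are jointly independent, and $\theta_j,\varphi_j$ are smooth. We require two further properties.

* *Full support:* each $Q_j(\mathbf x,\cdot)$ is an increasing diffeomorphism from $(0,1)$ onto $\mathcal X_j$.
* *Causal minimality:* $Q_j$ depends on each parent.

The graph is *identifiable* if no $CPCM^*(\mathscr T)$ with another DAG generates the same distribution.

**Theorem 8.** *The graph of a $CPCM^*(\mathscr T)$ is identifiable in each of the following cases.*

1. *At every non-source node $j$, the template $T_j$ is scalar and the noise density is non-exceptional for $(T_j,\tilde T)$ for all $\tilde T\in\mathscr T$.*
2. *$\mathscr T=\{T\}$, where $T$ satisfies the conclusion of Theorem 6.*

The reduction to pairs is that of Peters et al. (2014). In both cases the usual hypothesis of pairwise identifiability holds automatically, whatever the links are.

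## 5. Inference

### 5.1 Uniform consistency

Uniform consistency is a known obstacle in causal discovery (Robins et al., 2003). It fails in a class that contains a non-identifiable distribution. Deleting that distribution does not help if models of both directions approach it, as linear non-Gaussian models approach a Gaussian one. The templates of Section 3.2 avoid this obstacle.

Take $s=1$, $T_0(a,b)=b$ and $\omega(a,b)=b(1-b)$ in (3). Let $A\subset\mathbb R^q$ be a product of compact intervals. Assume that $T_b>0$ on $A\times[0,1]$, which holds when the $c_k$ are small. Each $T(a,\cdot)$ with $a\in A$ is then a quantile function on $[0,1]$.

For $K\ge1$, let $\mathcal M$ consist of all models
$$X_j=T\big(\theta_j(\mathbf X_{pa_j}),\varphi_j(\varepsilon_j)\big),\qquad j=1,\dots,d,$$
with any DAG and independent uniform $\varepsilon_j$, such that:

* $\theta_j$ maps $[0,1]^{pa_j}$ into $A$, and is a constant if $j$ is a source;
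* $\varphi_j$ maps $[0,1]$ onto itself, with $\varphi_j'\ge1/K$;
* all derivatives of $\theta_j$ and $\varphi_j$ of orders $1,\dots,4q+9$ are continuous and bounded by $K$.

Edges may be arbitrarily weak. For $M\in\mathcal M$, let $P_M$ be the observational distribution, and let $d_{TV}$ denote total variation distance. We compare two models over all interventions by
$$\Delta(M,M')=\max_{I\subseteq\{1,\dots,d\}}\ \sup_{\mathbf x_I}\ d_{TV}\Big(P_M^{\,do(\mathbf X_I=\mathbf x_I)},\,P_{M'}^{\,do(\mathbf X_I=\mathbf x_I)}\Big).$$

**Theorem 9.** *Let $m>m_0$. For almost all weights such that $T_b>0$ on $A\times[0,1]$, there are $C>0$ and $\gamma\in(0,1]$, depending only on $T,A,K,d$, such that*
$$\Delta(M,M')\le C\,d_{TV}(P_M,P_{M'})^{\gamma}\qquad\text{for all }M,M'\in\mathcal M. \tag{4}$$
*Moreover, there is an estimator $\hat M_n$, based on $n$ independent observations from $P_M$, with*
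$$\sup_{M\in\mathcal M}\mathbb E\,\Delta(\hat M_n,M)\le C\,n^{-\gamma/(d+2)}.$$

The estimator picks a model whose density is nearly closest to a histogram. The proof gives no explicit value of $\gamma$, and we make no claim about computational cost.

### 5.2 Why the template cannot contain an unknown function

Theorem 4 allows finitely many unknown functions of the cause and of the noise, and an unknown transformation of the effect. A single unknown function inside the template can destroy its conclusion.

**Lemma 10.** *Consider the models $Y=g(\theta_1(X)+E)+\theta_2(X)$ with unknown increasing analytic $g$. For no $D$ is there a countable collection of $D$-parameter families that is met by every dependent density admitting such a model in both directions.*

*Proof.* Let $\psi(t)=\sum_{i=1}^k\pi_ie^{-it}$, with $k\ge2$ and positive weights summing to one. Consider the dependent density $\psi''(x+y)$ on $(0,\infty)^2$. The function $H=-\log(-\psi')$ is increasing, and
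$$P(Y>y\mid X=x)=e^{H(x)-H(x+y)}.$$
Hence $Y=H^{-1}(H(X)+E)-X$, with $E$ standard exponential and independent of $X$. By symmetry the same holds backwards.

On any box, the weights $\pi_i$ are a smooth function of the ratios of the density at $k$ points with distinct values of $x+y$. If $k-1>D$, a $D$-parameter family is therefore met only for a null set of weights. ∎

## 6. Conclusion and future research

For smooth continuous models, the local finite-dimensionality of the non-identifiable set requires neither additivity, nor an exponential family, nor a known noise law. It holds whenever cause and noise enter a fixed analytic function through finitely many numbers. For almost every template of the form (3) the exceptions disappear, and on the unit cube, under regularity bounds, causal effects become uniformly estimable.

We do not know whether part 2 of Theorem 4 holds for smooth positive densities that are not assumed analytic. Theorems 6 and 9 take the template as known, and they do not decide whether a given classical family is free of exceptions. The best exponent in (4), and an efficient algorithm attaining it, also remain open.

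## Appendix A. Proofs

### A.1 Proof of Lemma 2

The value $u(x,y)$ is the Lebesgue measure of $\{\tau:Q(x,\tau)\le y\}$. By dominated convergence, $u$ is continuous on $\mathcal X\times\mathbb R$.

Around a point of $\tilde\Omega$, take a box $I\times I'$ on which the backward density is at least some $c>0$. Then $I\subseteq\mathcal X$. For $y<y'$ in $I'$, the inequality
$$p_X(x)\,[u(x,y')-u(x,y)]\ge c\,(y'-y)$$
holds for almost all $x\in I$, and by continuity for all of them. So $0<u<1$ on the box, and $\tilde\Omega\subseteq\Omega$. Symmetry gives equality.

Now let $X$ and $Y$ be dependent. Increasing diffeomorphisms of the two variables preserve $\rho$, so we may assume uniform margins. The joint distribution function $C$ then satisfies $C_x=u$ and $C_y=\tilde u$ on the open unit square.

*The function $\rho$ is positive somewhere.* Choose the sign in $W=\pm(C-xy)$ so that $\max W>0$. Since $W$ vanishes on the boundary of the square, $\{W\ge\frac12\max W\}$ is a compact subset of the interior. For small $\delta>0$, the function $W+\delta(x^2+y^2)$ attains its maximum in this set. At the maximum $|u-y|\le2\delta$, so the point lies in $\Omega$ when $\delta$ is small. The second-order conditions give $\pm u_x\le-2\delta$ and $\pm\tilde u_y\le-2\delta$, with the same sign. Hence $\rho=u_x\tilde u_y/(u_y\tilde u_x)>0$ there.

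*The function $\rho$ is not identically one.* Otherwise $du\wedge d\tilde u=0$ on $\Omega$. Each level set of $u$ is a connected graph over $\mathcal X$, so $\tilde u=k(u)$ for a smooth $k$. Since $\tilde u_x>0$, the derivative $k'$ never vanishes. Thus $\varepsilon=u(X,Y)$ is a function of $\tilde u(X,Y)$, which is independent of $Y$. This is impossible, because $\mathbb E[Y\mid\varepsilon=\tau]=\int_0^1Q(x,\tau)\,dx$ is strictly increasing.

Since $\rho$ is continuous and $\Omega$ is connected, $\rho$ takes a value outside $\{0,1\}$. ∎

### A.2 Two auxiliary lemmas

The first lemma is a standard form of stratification.

**Lemma 11.** *Let $Z$ be the common zero set of finitely many analytic functions on an analytic manifold $\mathcal N$. Let finitely many analytic maps from $\mathcal N$ to Euclidean spaces be given. Then $Z$ is a countable union of embedded analytic submanifolds, called strata, on each of which all these maps have constant rank.*

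*Proof.* We use induction on $\dim\mathcal N$, and may assume that $\mathcal N$ is a connected chart. The zero set of a non-zero analytic function $f$ is covered by the countably many hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. The induction hypothesis applies to each of them.

If $Z\ne\mathcal N$, take for $f$ a non-zero defining function. If $Z=\mathcal N$, choose in each Jacobian a minor of the largest size that is not identically zero, and take for $f$ their product. All ranks are constant on $\{f\neq0\}$. ∎

Next we linearize the forward model. Write $L=\log p=\alpha(x)+\log u_y$, where $\alpha=\log p_X$. Perturb $\alpha,\theta,\varphi$ in directions $\dot\alpha,\dot\theta,\dot\varphi$. Differentiating $Q(x,u(x,y))=y$ gives $\dot u=-\dot Q/Q_\tau$. In the coordinates $(x,\tau)$ we have $u_y^{-1}\partial_y=\partial_\tau$. Hence the first-order change of $L$ at fixed $(x,y)$ is
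$$\dot L=\dot\alpha(x)-\partial_\tau\big(\dot Q/Q_\tau\big),\qquad \dot Q=\sum_{i=1}^qT_{a_i}\dot\theta_i(x)+\sum_{k=1}^sT_{b_k}\dot\varphi_k(\tau). \tag{5}$$

For $o\in\Omega$, let $V$ be the linear space of the germs (5) at $o$, where $\dot\alpha,\dot\theta,\dot\varphi$ are arbitrary smooth germs. The *leading form* of a germ is the first non-zero homogeneous part of its Taylor series, or zero if there is none.

**Lemma 12.** *For all $o$ in a dense open subset of $\Omega$, the space $V$ has a subspace $V_0$ of codimension at most $s(q+2)-2$ whose leading forms are all annihilated by*
$$\mathcal P=\partial_y^{\,q+1}\big(\partial_x+\mu(o)\partial_y\big)^s.$$

*Proof.* We work in the coordinates $(x,\tau)$. By (5), the elements of $V$ are
$$\sum_{i=0}^qA_i(x,\tau)f_i(x)+\sum_{k=1}^s\partial_\tau\big(B_k(x,\tau)g_k(\tau)\big),$$
with arbitrary $f_i,g_k$. Here $A_0=1$, $A_i=\partial_\tau(T_{a_i}/Q_\tau)$ and $B_k=T_{b_k}/Q_\tau$. Since $\sum_kB_k\varphi_k'=1$, we may locally replace one of the $B_k$ by the constant $1$.

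*Normal form.* Take any small non-empty open set. Among the sublists of $(A_i)$ that contain $A_0$ and whose Wronskian in $\tau$ is not identically zero there, choose a maximal one. Let $m_1\le q+1$ be its length, and pass to a box where its Wronskian has no zeros. By maximality, for each $x$ every other $A_i$ solves the linear differential equation in $\tau$ that has this sublist as a fundamental system. So it is a combination of the sublist, with coefficients that are smooth functions of $x$.

Treat the $B_k$ in the same way, with $x$ and $\tau$ exchanged. On a smaller box this gives a sublist of length $m_2\le s$ that contains $1$. The boxes obtained in this way cover a dense open set.

Take $o$ in such a box and move it to the origin. Multiply the two sublists by the inverses of their Wronskian matrices along $\tau=0$ and $x=0$, respectively. After rescaling, we obtain generators
$$A_i=\tau^i+O(\tau^{m_1})\quad(0\le i<m_1),\qquad B_k=x^k+O(x^{m_2})\quad(0\le k<m_2),$$
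with $A_0=B_0=1$.

*The subspace.* Let $V_0$ consist of the elements that can be written with $g_k=O(\tau^{m_1+1})$ for all $k$. The space $V$ is spanned by $V_0$ and the germs $\partial_\tau(B_k\tau^l)$ with $k<m_2$ and $l\le m_1$. Two of these germs are $0$ and $1$, which lie in $V_0$. So the codimension is at most $m_2(m_1+1)-2\le s(q+2)-2$.

*Leading forms.* In an element of $V_0$, the leading form of $A_if_i$ is a multiple of a monomial $x^j\tau^i$ with $i<m_1$. The leading form of $\partial_\tau(B_kg_k)$ is a multiple of a monomial $x^k\tau^l$ with $k<m_2$ and $l\ge m_1$. Different summands give different monomials, so nothing cancels. The leading form of the sum is therefore a combination of such monomials, and it is annihilated by $\partial_\tau^{q+1}\partial_x^s$.

Leading forms transform by the linear part of a change of coordinates. In the coordinates $(x,y)$, this operator is a non-zero multiple of $\mathcal P$. ∎

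### A.3 Proof of Theorem 4

Put $N=D+2$. Steps 1 and 2 construct $\mathscr F$ from the templates alone. Steps 3 and 4 show that every non-identifiable density meets it.

**Step 1: an analytic set of jets.** Let $\xi$ consist of a point $(x,y)$ and of $(N+1)$-jets of $\alpha,\theta,\varphi,\tilde\alpha,\tilde\theta,\tilde\varphi$. It ranges over the open set where both templates are defined and $Q_\tau,\tilde Q_\tau>0$.

By implicit differentiation, the $N$-jet of the forward log-density at the point $(x,T(\theta,\varphi))$ is an analytic function $\Phi(\xi)$. Define $\tilde\Phi(\xi)$ in the same way from the backward model, and put
$$Z=\big\{\xi:\ y=T(\theta,\varphi),\ \ x=\tilde T(\tilde\theta,\tilde\varphi),\ \ \Phi=\tilde\Phi\big\}.$$
For $0\le n\le N$, let $\Pi_n(\xi)$ consist of $x$, $y$ and the entries of $\Phi$ of orders $1,\dots,n$.

By Lemma 11, $Z$ is a countable union of strata on which the maps $\Pi_n$ have constant ranks $r_0\le\dots\le r_N$. Call a stratum *admissible* if $r_0=2$ and $r_N\le D+2$.

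**Step 2: the families.** Let $\Sigma$ be admissible. The $D+2$ numbers $r_1,\dots,r_N$ take at most $D+1$ values, so $r_n=r_{n+1}$ for some $1\le n<N$.

Near a point of $\Sigma$, choose a vector $w$ of $r_n-2\le D$ entries of $\Pi_n$ such that $x,y,w$ have independent differentials on $\Sigma$. Since $r_{n+1}=r_n$, the constant rank theorem gives a neighbourhood $O$ in $\Sigma$ and an analytic map $\Gamma$ with
$$\Pi_{n+1}=\Gamma(x,y,w)\quad\text{on }O.$$
Countably many such sets $O$ cover the admissible strata.

The entries of $w$ stand for derivatives of $L$ of order at most $n$. Their first derivatives, as well as $L_x$ and $L_y$, stand for entries of $\Pi_{n+1}$. Reading these entries off $\Gamma$ gives an analytic system
$$\partial_x(w,L)=\Gamma_1(x,y,w),\qquad\partial_y(w,L)=\Gamma_2(x,y,w). \tag{6}$$

Take a rational point $(x_1,y_1)$ and an initial value $(w,L)=(w_1,0)$. Solve the first equation along $y=y_1$, and then the second along vertical lines. Call the resulting $L$-component $\Lambda(x,y;w_1)$. Solutions of analytic ordinary differential equations depend analytically on their initial data, so $\Lambda$ is analytic near each $(x_1,y_1,w_1)$ in the domain of $\Gamma$.

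For each $O$ and each rational point, countably many product neighbourhoods cover all these initial values. Let $\mathscr F$ consist of the resulting families and their restrictions to rational boxes, with dummy parameters added if $w$ has fewer than $D$ entries.

**Step 3: a non-identifiable model enters an admissible stratum.** Evaluating the jets of the two models at the points of $\Omega$ gives a smooth map $J:\Omega\to Z$.

Let $U$ be any non-empty open subset of $\Omega^\circ$; such a set exists by Lemma 2. Each stratum is a countable union of compact sets, and the preimages of these sets under $J$ are closed. By Baire's theorem, $J$ maps some non-empty open $U'\subseteq U$ into a single stratum $\Sigma$. Since $\Pi_0\circ J$ is the identity, $r_0=2$.

Choose $o\in U'$ at which Lemma 12 holds for both directions. Let $\dot\xi$ be tangent to $\Sigma$ at $J(o)$, with $\dot x=\dot y=0$. Realize its remaining components as the jets of polynomial perturbations of the six functions.

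The first two equations of $Z$ show that the points at which $\Phi$ and $\tilde\Phi$ are evaluated do not move to first order. So (5) gives $d\Phi(\dot\xi)\in j^NV$ and $d\tilde\Phi(\dot\xi)\in j^N\tilde V$. The third equation then gives
$$d\Phi(\dot\xi)\in j^NV\cap j^N\tilde V .$$

We now bound the dimension of this intersection. Because $\mu\tilde\mu\notin\{0,1\}$ at $o$, the homogeneous polynomials
$$\mathcal P=\partial_y^{q+1}(\partial_x+\mu\partial_y)^s,\qquad\tilde{\mathcal P}=\partial_x^{\tilde q+1}(\partial_y+\tilde\mu\partial_x)^{\tilde s}$$
are coprime. The space of polynomials annihilated by both is dual to $\mathbb R[\partial_x,\partial_y]/(\mathcal P,\tilde{\mathcal P})$. By Bézout's theorem, it has dimension $(q+s+1)(\tilde q+\tilde s+1)$.

This space contains the leading form of every element of $j^NV_0\cap j^N\tilde V_0$. Filtering by the order of vanishing shows that the same number bounds the dimension of $j^NV_0\cap j^N\tilde V_0$. Adding the two codimensions from Lemma 12 gives
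$$\dim\big(j^NV\cap j^N\tilde V\big)\le D+1 .$$

The intersection contains the constants, which $\Pi_N$ discards. Adding the two directions $x$ and $y$, we obtain $r_N\le D+2$. So $\Sigma$ is admissible.

**Step 4: conclusion.** For one of the sets $O$ covering $\Sigma$, the set $U'\cap J^{-1}(O)$ is open and non-empty. On it, $L$ and its derivatives $w$ solve (6). Pick a rational point $(x_1,y_1)$ there. By uniqueness for ordinary differential equations,
$$L=\Lambda\big(\cdot\,;w(x_1,y_1)\big)+L(x_1,y_1)$$
on a rational box inside $U$. Since $U$ was arbitrary, part 1 follows.

For part 2, two analytic log-densities with the same family and parameter differ by a constant on a box. They then differ by that constant on all of $\mathcal X\times\mathcal Y$. Both densities integrate to one, so the constant is zero. ∎

### A.4 Proof of Consequence 5

Suppose that the distribution is non-identifiable. Its density then meets some $\Lambda\in\mathscr F$ on a box $I\times I'$. Fix a rational $x_1\in I$ and put $a=\theta(x_1)$. We have $p(x_1,T(a,b))=p_X(x_1)h(b)/T_b(a,b)$. Hence, on an interval of values of $b$,
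$$\log h(b)=\Lambda\big(x_1,T(a,b);w\big)+\log T_b(a,b)+c .$$
The right side is analytic in $(b,w,a,c)$ on an open set, which is a countable union of boxes. This gives the required families, with parameter $(w,a,c)$.

For the remark on Gaussian processes, evaluate such a family at $D+q+3$ points. Even after adding an arbitrary constant, the possible vectors of values form a null set. ∎

### A.5 Proof of Theorem 6

Let $\lambda=\partial_x\partial_y\log p(y\mid x)$ be computed from the forward model and $\tilde\lambda=\partial_x\partial_y\log p(x\mid y)$ from the backward model. Both models use the template (3).

Let $\xi$ now consist of $(\nu+3)$-jets of $\theta,\varphi,\tilde\theta,\tilde\varphi$, with $Q_\tau,\tilde Q_\tau>0$. Write $z=(\theta,\varphi)$ and $\tilde z=(\tilde\theta,\tilde\varphi)$ for the values at the base points. The difference
$$\Psi(\xi)=j^\nu\lambda-j^\nu\tilde\lambda$$
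is analytic in $\xi$ and in the weights. In the next lemma $\omega$ may have zeros.

**Lemma 13.** *Let $m>m_0$. For almost all weights, and for all $\xi$,*
$$\Psi(\xi)=0\quad\Longrightarrow\quad\omega(z)\,\|\theta'\|\,\|z-\tilde z\|=0 .$$

*Proof.* **The inner weights.** We claim that, for almost all $(v_k,\beta_k)_{k\le m}$, the sum in (3) can be given arbitrary $(\nu+3)$-jets at any two distinct points by a choice of $c$.

Let $\Xi$ be the set of triples $(z,\tilde z,\zeta)$, where $z\ne\tilde z$ and $\zeta$ is a non-zero linear functional on pairs of such jets. It is a manifold of dimension $m_0$. For each triple, the analytic function
$$(v,\beta)\mapsto\zeta\big(\tanh(\langle v,\cdot\rangle+\beta)\big)$$
is not identically zero. Otherwise, differentiating in $v$ at $v=0$ would show that $\zeta$ annihilates all polynomials, since no derivative of $\tanh$ vanishes identically. But polynomials realize all pairs of jets.

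Consider the analytic subset of $\Xi\times(\mathbb R^{q+s+1})^m$ on which $\zeta$ annihilates all $m$ units. Stratify it by Lemma 11 so that the projection to $\Xi$ has constant rank. Each fibre lies in a product of $m$ proper analytic sets, so it has dimension at most $m(q+s)$. Each stratum therefore has dimension at most
$$m_0+m(q+s)<m(q+s+1).$$
Its projection to the inner weights is a null set, which proves the claim.

**The outer weights.** Fix inner weights as in the claim. Consider the open set of pairs $(c,\xi)$ with $\omega(z)\ne0$, $\theta'\ne0$ and $z\ne\tilde z$. We show that $\Psi$ is a submersion there.

A variation of $c$ can give $\dot T$ an arbitrary $(\nu+3)$-jet at $z$ and the zero jet at $\tilde z$. This leaves $j^\nu\tilde\lambda$ unchanged. The map $(x,\tau)\mapsto(\theta(x),\varphi(\tau))$ is an immersion, because $\theta'\ne0$ and $Q_\tau>0$. So $\dot Q$ can have an arbitrary $(\nu+3)$-jet.

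Given a smooth germ $f$, let $\dot Q$ have the jet of $-Q_\tau\int_{\tau_0}^\tau f\,d\tau$, where $\tau_0$ is the base value. Then the base point does not move to first order. By (5), $j^\nu\lambda$ changes by $j^\nu(\partial_x\partial_yf)$, which is arbitrary.

Within this open set, $\{\Psi=0\}$ is therefore a manifold of dimension
$$m+2(q+s)(\nu+4)-\tfrac12(\nu+1)(\nu+2)=m-3 .$$
Its projection to $c\in\mathbb R^m$ is a null set. The set of all weights violating the lemma is $\sigma$-compact, so Fubini's theorem completes the proof. ∎

To prove the theorem, take weights as in Lemma 13 and suppose that some distribution is non-identifiable. Both $\lambda$ and $\tilde\lambda$ equal $\partial_x\partial_y\log p$, so $\Psi=0$ at every point of $\Omega$. By dependence, $\theta'\ne0$ on some box in $\Omega$. Lemma 13 gives $\theta(x)=\tilde\theta(y)$ throughout that box, which contradicts $\theta'\ne0$. ∎

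### A.6 Proof of Theorem 8

We use Proposition 29 of Peters et al. (2014). Suppose that a positive density is Markov and causally minimal for two different DAGs $\mathcal G,\mathcal G'$. The proposition gives nodes $i,j$, with $i\to j$ in $\mathcal G$ and $j\to i$ in $\mathcal G'$, such that
$$S=\big(pa_j(\mathcal G)\setminus\{i\}\big)\cup\big(pa_i(\mathcal G')\setminus\{j\}\big)$$
contains no descendant of $j$ in $\mathcal G$ and no descendant of $i$ in $\mathcal G'$.

Apply this to two models with different graphs and the same distribution. For almost every $\mathbf x_S$, consider the law of $(X_i,X_j)$ given $\mathbf X_S=\mathbf x_S$. By the Markov property, its two conditional densities are the mechanism of $j$ in the first model and the mechanism of $i$ in the second. Its marginal densities are proportional to ratios of these two smooth positive kernels, so they are smooth and positive.

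By causal minimality, the pair is dependent for $\mathbf x_S$ in a non-empty open set. We thus obtain a non-identifiable bivariate distribution whose forward noise is that of node $j$. This contradicts Consequence 5 in case 1 and Theorem 6 in case 2. ∎

### A.7 Proof of Theorem 9

Take weights as in Lemma 13. The constants $C$ and $\gamma>0$ may change from line to line and depend only on $T,A,K,d$. Since $4q+9=\nu+4$, the conditional log-densities $\ell_j=\log p(x_j\mid\mathbf x_{pa_j})$ are uniformly bounded in $C^{\nu+3}$.

**Lemma 14.** *Let $\ell(x,y)$ and $\tilde\ell(x,y)$ be the conditional log-densities of a forward and a backward mechanism on $[0,1]^2$ that obey the bounds defining $\mathcal M$. Suppose that $|\ell-\tilde\ell-f(x)-g(y)|\le\delta$ for some functions $f,g$. Then $\ell$ varies by at most $C\delta^\gamma$ in $x$, and $\tilde\ell$ varies by at most $C\delta^\gamma$ in $y$.*

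*Proof.* We may assume $0<\delta\le1$. Put $e=\ell-\tilde\ell$. The function
$$e(x,y)-e(x,0)-e(0,y)+e(0,0)$$
is at most $4\delta$ in absolute value and is bounded in $C^{\nu+3}$. By the interpolation inequality for $C^k$ norms, its $C^{\nu+2}$ norm is at most $C\delta^{1/(\nu+3)}$. Its mixed derivative is $\lambda-\tilde\lambda$. Hence $\|\Psi\|\le C\delta^{1/(\nu+3)}$ at every point of the square.

We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\gamma$ for some $C,\gamma>0$.

The jets allowed in $\mathcal M$ lie in a product of compact intervals on which $\Psi$ is analytic. Lemma 13 therefore gives
$$\omega(z)\,\|\theta'(x)\|\,\|z-\tilde z\|\le C\delta^\gamma .$$

Set $y=1/2$. The noise value $b$ solves $T(\theta(x),b)=1/2$, so it stays away from $0$ and $1$, and $\omega(z)$ is bounded below. With $r(x)=\|\theta(x)-\tilde\theta(1/2)\|$, we obtain
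$$\|\theta'(x)\|\,r(x)\le\kappa^2\quad\text{on }[0,1],\qquad\kappa=C\delta^\gamma .$$
In particular, $r^2$ varies by at most $2\kappa^2$. If $r\ge\kappa$ everywhere, then $\|\theta'\|\le\kappa$. Otherwise $r\le\sqrt3\,\kappa$ everywhere. In both cases $\theta$ varies by at most $4\kappa$.

The function $\ell$ is uniformly Lipschitz in the value of $\theta$, which proves the first claim. The second follows by symmetry. ∎

**Proof of (4).** Let $M,M'\in\mathcal M$ have mechanisms $\ell_j,\ell_j'$ and densities $p,p'$. Put $\eta=d_{TV}(P_M,P_{M'})$. For functions on $[0,1]^d$, write $f\approx g$ if $\sup|f-g|\le C\eta^\gamma$.

Both densities are Lipschitz and bounded below, so $\sup|\log p-\log p'|\le C\eta^{1/(d+1)}$. Up to a factor of two, the same bound holds for all marginal and conditional log-densities.

Let $\pi(j)$ and $\sigma(j)$ be the positions of node $j$ in topological orders of $M$ and $M'$. Define
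$$S(k,l)=\{i:\pi(i)\le k,\ \sigma(i)\le l\}.$$
For $l\ge\sigma(j)$ and $k\ge\pi(i)$, put
$$R_j(l)=\log p\big(x_j\mid\mathbf x_{S(\pi(j)-1,\,l)}\big),\qquad R_i'(k)=\log p\big(x_i\mid\mathbf x_{S(k,\,\sigma(i)-1)}\big).$$
Then
$$R_j(d)=\ell_j,\qquad R'_i(d)\approx\ell_i',\qquad R_j(\sigma(j))=R_j'(\pi(j)).$$
The last equality holds because both sides condition on the nodes that precede $j$ in both orders.

We show that $R_j(l)\approx\ell_j$ and $R_i'(k)\approx\ell_i'$ for all admissible $l$ and $k$. As $l$ and $k$ decrease, the conditioning sets change only at *inversions*, that is, at pairs with $\pi(i)<\pi(j)$ and $\sigma(j)<\sigma(i)$.

Treat the inversions in decreasing order of $\pi(j)+\sigma(i)$. At the inversion $(i,j)$, put $S=S(\pi(j)-1,\sigma(i)-1)$. The earlier steps give
$$R_j(\sigma(i))=\log p(x_j\mid x_i,\mathbf x_S)\approx\ell_j,\qquad R_i'(\pi(j))=\log p(x_i\mid x_j,\mathbf x_S)\approx\ell_i'.$$
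By Bayes' rule,
$$\ell_j-\ell_i'\approx\log p(x_j\mid\mathbf x_S)-\log p(x_i\mid\mathbf x_S).$$
Fix all variables except $x_i,x_j$ and apply Lemma 14. It shows that $\ell_j$ varies by at most $C\eta^\gamma$ in $x_i$, and $\ell_i'$ by at most $C\eta^\gamma$ in $x_j$.

Now $p(x_j\mid\mathbf x_S)$ is an average of $p(x_j\mid x_i,\mathbf x_S)$ over $x_i$. Hence $R_j(\sigma(i)-1)\approx\ell_j$. In the same way, $R_i'(\pi(j)-1)\approx\ell_i'$. This completes the step.

There are at most $\binom d2$ steps, so $\ell_j\approx\ell_j'$ for every $j$. The density under $do(\mathbf X_I=\mathbf x_I)$ is $\exp\sum_{j\notin I}\ell_j$, and (4) follows.

**The estimator.** The densities in $\mathcal M$ are uniformly Lipschitz. A histogram with bin width of order $n^{-1/(d+2)}$ therefore has expected $L^1$ error $O(n^{-1/(d+2)})$, uniformly over $\mathcal M$.

Fix a sequence of models whose densities are $L^1$-dense among those of $\mathcal M$. Let $\hat M_n$ be the first one whose $L^1$ distance to the histogram is within $1/n$ of the infimum. By the triangle inequality,
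$$\mathbb E\,d_{TV}(P_{\hat M_n},P_M)\le Cn^{-1/(d+2)}.$$
Inequality (4) and Jensen's inequality give the stated rate. ∎

## References

B. C. Arnold and D. J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *Journal of the Royal Statistical Society B*, 53, 1991.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

J. Bodik and V. Chavez-Demoulin. Identifiability of causal graphs under non-additive conditionally parametric causal models. *Journal of Machine Learning Research*, 26, 2025. arXiv:2303.15376.

Y. Chen, X. Sun and D. Du. Causal discovery via quantile partial effect. *ICLR*, 2026. arXiv:2509.12981.

T. Galanti, O. Nabati and L. Wolf. A critical view of the structural causal model. arXiv:2002.10007, 2020.

M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

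P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems*, 21, 2009.

A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann and A. Marx. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15, 2014.

J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

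E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

E. V. Strobl and T. A. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. *Journal of Computational Science*, 72, 2023.

J. Xi, H. Dance, P. Orbanz and B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. *ICML*, 2025. arXiv:2502.05122.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
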